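\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\begin{document}

\title{Weighted integral inequalities versus exponential transformation in stability analysis of time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we compare two ways of certifying a decay rate $\sigma$ by linear matrix inequalities (LMIs) for a linear system with one constant discrete delay. The first uses weighted integral inequalities (WIIs). The second applies the unweighted Bessel--Legendre inequality to $z(t)=e^{\sigma t}x(t)$. For functionals with single and double integral terms, it is proved that every rate certified by WIIs is certified by the transformation at the same order, provided that positivity is tested on the whole functional instead of on its leading matrix. The triple-integral criterion of Hien and Trinh is covered in the same sense by the unweighted condition of order five, if the matrix of the single integral term may be indefinite. The converse fails. When the rightmost roots are a simple complex pair with damping ratio $\zeta$ and satisfy a sensitivity condition, the errors of the two approaches at order $N$ have ratio $(1-\zeta^2+o(1))^N$ in favour of the transformation. When the only rightmost root is real, the transformation is exact at a finite order.
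\end{abstract}

\section{Introduction}

Estimating the decay rate of a time-delay system is a basic use of the Lyapunov--Krasovskii functional (LKF) method, and two approaches are common. One applies the transformation $z(t)=e^{\sigma t}x(t)$ and tests the new system for asymptotic stability \cite{Xu}. Such tests can be based on the Jensen inequality, the Wirtinger-based inequality \cite{SG13}, or the Bessel--Legendre hierarchy \cite{SG15}, a version of which is known to be asymptotically necessary \cite{BSG}. The other approach puts an exponential weight into the LKF \cite{MK,Bar}. For this approach Hien and Trinh \cite{HT} introduced weighted integral inequalities (WIIs), which keep the weight in the estimate. Inequalities of all orders, with general weights and kernels, are given in \cite{FN}, where they are shown to be optimal for the moments that they use.

However, optimality of an inequality does not decide which approach is better. In \cite[Remark 7]{HT} the transformation is regarded as a source of conservatism, and Table I of that paper favours WIIs, but it compares conditions of different sizes. Existing comparisons of integral inequalities \cite{GT,FN} concern bounds in the same moments. Here the moments differ, since one approach uses polynomial moments of $x$ and the other polynomial moments of $z$. To our knowledge, the following question has not been considered: \emph{at equal order, can WIIs certify a decay rate that the transformation cannot?}

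In this paper, we study this question for systems with one constant discrete delay. Positivity of the unweighted LKF is tested by an LMI that takes its integral terms into account, as in \cite{Bar}. For LKFs with single and double integral terms the answer is negative, for every system, rate and order (Theorem~\ref{th1}). The criterion of \cite{HT} also has a triple integral term. We show that it implies the unweighted condition of order five, with no sign constraint on the matrix of the single integral term (Theorem~\ref{th2}). Under assumptions on the rightmost roots, we then find the rate at which each approach converges to the true decay rate (Theorem~\ref{th3}).

The proofs pass to the frequency domain, following the idea of \cite{ZKT} that an LKF condition is a robustness test for a set covering the delay. We also use the link between Legendre projections and Pad\'e approximants \cite{BGS}, and the Toda flow and ladder identities of polynomials orthogonal for an exponential weight \cite{BCE}. The main new step is an exact formula for the derivative of the frequency-domain form of a WII with respect to the exponent of the weight.

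Section II formulates both approaches in a common notation. The inequalities are compared in Section III and the stability conditions in Section IV. Two examples are given in Section V, and Section VI concludes the paper.

\section{Preliminaries}

After rescaling time we may take the delay to be $1$. Consider
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+A_1x(t-1),\qquad A_0,A_1\in\mathbb R^{n\times n},
\end{equation}
and let $-\sigma_*$ be the largest real part of a characteristic root. For $\sigma>0$, the function $z(t)=e^{\sigma t}x(t)$ satisfies
\begin{equation}\label{sysz}
\dot z(t)=\bar A_0z(t)+\bar A_1z(t-1),\qquad \bar A_0=A_0+\sigma I,\quad \bar A_1=e^{\sigma}A_1 .
\end{equation}
This system is asymptotically stable if and only if $\sigma<\sigma_*$. We write $|v|_M^2=v^*Mv$ for any symmetric $M$, and $[f]=f(1)-f(0)$. Integrals without limits are over $\theta\in[0,1]$, and summation indices start at $0$.

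For $\nu\in\mathbb R$, let $E_k$ be the space of functions $e^{-\nu\theta}q(\theta)$ with $q$ a polynomial of degree less than $k$. Let $(\phi_k)$ and $(\tilde\phi_k)$ be the Gram--Schmidt orthonormalizations of $(\theta^ke^{-\nu\theta})_{k\ge0}$ in $L^2(d\theta)$ and $L^2(\theta\,d\theta)$, respectively. For $R,Z\ge0$, Bessel's inequality gives
\begin{equation}\label{wii}
\int|\psi|_R^2\ge\sum_{k<N}\Big|\int\phi_k\psi\Big|_R^2,\qquad
\int\theta|\psi|_Z^2\ge\sum_{k<N-1}\Big|\int\theta\tilde\phi_k\psi\Big|_Z^2 .
\end{equation}
Both bounds are attained for any prescribed moments, so no better bounds in these moments exist.

Put $z^t(\theta)=z(t-1+\theta)$, $\psi=(z^t)'-\nu z^t$, $u=z(t)$, $y=z(t-1)$ and $m_k=\int\phi_kz^t$. The LKF of order $N\ge1$ is
\begin{equation}\label{lkf}
V=|\xi|_P^2+\int|z^t|_Q^2+\int\theta|\psi|_R^2+\frac12\int\theta^2|\psi|_Z^2,\qquad \xi=\col\{u,m_0,\dots,m_{N-2}\}.
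\end{equation}
The last two terms are the usual double and triple integrals. \emph{Throughout, $P$ and $Q$ are real symmetric, $R>0$ and $Z\ge0$.} Let $m(\cdot)$ be the linear map on $E_{N-1}$ with $m(\phi_k)=m_k$. For $f\in E_N$, integration by parts shows that $\int f\psi$ equals
\[
d(f)=f(1)u-f(0)y-m(f'+\nu f).
\]
Also $\dot u=\bar A_0u+\bar A_1y$ and $\dot m_k=d(\phi_k)+\nu m_k$. We regard $d(f)$ and $\dot\xi$ as linear functions of $\chi=\col\{\xi,y\}$. By \eqref{wii}, $\dot V\le\Phi_N^\nu$, where $\Phi_N^\nu=\Phi_N^\nu(P,Q,R,Z)$ is the following quadratic form in $\chi$:
\begin{equation}\label{Phi}
\Phi_N^\nu=2\xi^TP\dot\xi+|u|_Q^2-|y|_Q^2+|\dot u-\nu u|^2_{R+Z/2}
-\sum_{k<N}|d(\phi_k)|_R^2-\sum_{k<N-1}|d(\theta\tilde\phi_k)|_Z^2 .
\end{equation}

\begin{remark}\label{rm1}
The choice $\nu=\sigma$ is the weighted approach. Indeed, $e^{-\sigma t}m_k$ is then a polynomial moment of $x$, and $\psi(\theta)=e^{\sigma(t-1+\theta)}\dot x(t-1+\theta)$. For $N=3$, $e^{-2\sigma t}V$ is the LKF of \cite[Theorem 1]{HT} with $\alpha=2\sigma$. Lemmas 2 and 3 of \cite{HT} are the first inequality in \eqref{wii} with $N=2$ and the second with $N=3$. Hence, for system \eqref{sys}, the LMI of \cite[Theorem 1]{HT} implies $\Phi_3^\sigma<0$. Similarly, that of \cite[Theorem 1]{Bar} implies $\Phi_2^\sigma<0$ with $Z=0$. A general $\nu$ corresponds to applying WIIs with rate $\nu$ to $e^{(\sigma-\nu)t}x(t)$.
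\end{remark}

The choice $\nu=0$, $Z=0$ is the transformation approach. We say that $(P,Q,R)$ solves $\mathbf T_N$ if it satisfies the LMIs
\begin{equation}\label{TN}
\Phi_N^0(P,Q,R,0)<0,\qquad
\Psi_N:=|\xi|_P^2+\sum_{k<N-1}\Big(|m_k|_Q^2+|d(\theta\tilde\phi_k)|_R^2\Big)>0,
\end{equation}
where $\Psi_N$ is a form in $\xi$ alone. The first LMI is the Jensen ($N=1$), Wirtinger ($N=2$) or Bessel--Legendre condition for \eqref{sysz}. For $Q\ge0$, $\Psi_N$ is the lower bound for $V$ given by \eqref{wii}, and $\Psi_2>0$ is the unweighted case of the positivity condition in \cite{Bar}. Lemma~\ref{lmpos} below shows that $\mathbf T_N$ certifies the rate $\sigma$ even when $Q$ is indefinite.

We use the following form of the Kalman--Yakubovich--Popov lemma, which needs no controllability assumption. Real quadratic forms are extended to complex vectors as Hermitian forms.

\begin{lemma}[\cite{Ran,BV}]\label{kyp}
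Let $\chi=\col\{\xi,y\}$, let $\dot\xi$ be a real linear function of $\chi$, and let $M$ be real symmetric. There is a real symmetric $P$ such that $2\xi^TP\dot\xi+|\chi|_M^2$ is negative definite if and only if $|\chi|_M^2<0$ for every complex $\chi\ne0$ such that $\xi=0$ or $\dot\xi=i\omega\xi$ for some $\omega\in\mathbb R$.
\end{lemma}

Let $s=i\omega$ and $\rho=|s\pm\nu|$, and suppose $\rho>0$. The map $f\mapsto f'+sf$ is a bijection of each $E_k$. Thus, for given $u,y$, a linear map $L$ on $\bigcup_kE_k$ is defined by
\[
L(f'+sf)=f(1)u-f(0)y .
\]
The equation $\dot\xi=s\xi$ holds if and only if $m_k=L(\phi_k)$ for $k<N-1$ and
\begin{equation}\label{plant}
su=\bar A_0u+\bar A_1y .
\end{equation}
In this case $d(f)=(s-\nu)L(f)$, and therefore
\begin{equation}\label{freq}
\Phi_N^\nu=J[Q]+F_N^\nu[R]+G_N^\nu[Z].
\end{equation}
Here $J,F_N^\nu,G_N^\nu$ are the Hermitian forms in $(u,y)\in\mathbb C^2$ given by
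\[
J=|u|^2-|y|^2,\quad
F_N^\nu=\rho^2\Big(|u|^2-\sum_{k<N}|L(\phi_k)|^2\Big),\quad
G_N^\nu=\rho^2\Big(\frac{|u|^2}2-\sum_{k<N-1}|L(\theta\tilde\phi_k)|^2\Big),
\]
and $F[R]$ denotes the form on $\mathbb C^{2n}$ with matrix $F\otimes R$. An inequality $F\ge F'$ implies $F[R]\ge F'[R]$ for $R\ge0$.

\begin{remark}\label{rm2}
If $y=e^{-s}u$, then $L(f)=u\int fe^{s(\theta-1)}$, so $J=0$ and $F_N^\nu,G_N^\nu\ge0$ by \eqref{wii}. Hence $\Phi_N^\sigma<0$ excludes $\sigma=\sigma_*$. Consequently, if $\Phi_N^\sigma<0$ together with some positivity condition certifies the rate $\sigma$, then $\sigma<\sigma_*$. This is the only consequence of that positivity condition that we shall use.
\end{remark}

Finally, let $l_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put
\[
q_k(s)=\sum_{j\le k}l_k^{(j)}(1)s^{k-j}=\sqrt{2k+1}\sum_{j\le k}\frac{(k+j)!}{j!\,(k-j)!}s^{k-j}.
\]
This is the denominator of the diagonal Pad\'e approximant of $e^{-s}$. Its zeros lie in $\re s<0$ \cite[Sec.~IV.4]{HW}, and $|q_k(i\omega)|^2$ is a polynomial in $\omega^2$ with positive coefficients \cite[Sec.~10.49(iv)]{DLMF}. Let $L_0$ be the map $L$ for $(u,y)=(0,1)$. The equation $f'+sf=e^{-\nu\theta}l_k$ is solved by $f=e^{-\nu\theta}\sum_j(-1)^jl_k^{(j)}(s-\nu)^{-j-1}$, so
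\begin{equation}\label{L0}
|L_0(e^{-\nu\theta}l_k)|=\rho^{-k-1}|q_k(s-\nu)| .
\end{equation}

\section{Comparison of weighted and unweighted inequalities}

In this section we bound $F_N^\nu$ and $G_3^\nu$ from below. It is essential that the coefficients in these bounds do not depend on $\omega$.

The functions $\phi_k$ satisfy $\theta\phi_k=a_{k+1}\phi_{k+1}+b_k\phi_k+a_k\phi_{k-1}$, with $a_0=0$ and $a_k>0$ for $k\ge1$. Their zeros lie in $(0,1)$, so the numbers
\[
\alpha_k=\phi_k(1),\qquad \beta_k=(-1)^k\phi_k(0),\qquad g_k=\alpha_k+\beta_k
\]
are positive. Since $\phi_k'+\nu\phi_k\in E_k$, we have $[\phi_k^2]=-2\nu$. Comparing leading coefficients gives $[\phi_k\phi_{k-1}]=\int\phi_k'\phi_{k-1}=k/a_k$. Thus
\begin{equation}\label{ladder}
\beta_k^2-\alpha_k^2=2\nu,\qquad a_k(\alpha_k\alpha_{k-1}+\beta_k\beta_{k-1})=k .
\end{equation}
Evaluating the recurrence at both endpoints and eliminating $b_k$, we get
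\begin{equation}\label{ends}
a_{k+1}\Big(\frac{\alpha_{k+1}}{\alpha_k}+\frac{\beta_{k+1}}{\beta_k}\Big)=1-\vartheta_k,\qquad
\vartheta_k:=a_k\Big(\frac{\alpha_{k-1}}{\alpha_k}+\frac{\beta_{k-1}}{\beta_k}\Big)\ge0,
\end{equation}
with $\vartheta_0=0$. For $\nu>0$, define $\tau_k>0$ by $\alpha_k=\sqrt{2\nu}\sinh\tau_k$ and $\beta_k=\sqrt{2\nu}\cosh\tau_k$. For a fixed $N\ge1$, put
\[
\eta_+=a_Ng_N/g_{N-1},\qquad \eta_-=a_Ng_{N-1}/g_N .
\]

\begin{lemma}\label{lmeta}
For $\nu>0$ the sequence $(\tau_k)$ is nondecreasing. For every $\nu\ne0$,
\[
0<\eta_-\le\eta_+\le\tfrac12(1-\vartheta_{N-1})\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
The reflection $\theta\mapsto1-\theta$ changes the sign of $\nu$, exchanges $\alpha_k$ and $\beta_k$, and preserves $a_k$. We may therefore assume $\nu>0$. By \eqref{ladder}, $2\nu a_k\cosh(\tau_k+\tau_{k-1})=k$. Multiplying \eqref{ends} by $\alpha_k\beta_k$ then gives
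\begin{equation}\label{tau}
\nu\sinh2\tau_k=k\tanh(\tau_k+\tau_{k-1})+(k+1)\tanh(\tau_k+\tau_{k+1}).
\end{equation}
Hence $(2k+1)\tanh\tau_k\le\nu\sinh2\tau_k\le2k+1$. It follows that $\tau_k=\frac12\log k+O(1)$ and $\tau_k/\tau_{k+1}\to1$.

Suppose that $c=\sup_k\tau_k/\tau_{k+1}>1$. The supremum is then attained at some $k$. By \eqref{tau}, the concavity of $\tanh$ and the convexity of $\sinh$ on $[0,\infty)$,
\[
\nu\sinh2\tau_k\le ck\tanh(\tau_{k+1}+\tau_k)+c(k+1)\tanh(\tau_{k+1}+\tau_{k+2})
<c\nu\sinh2\tau_{k+1}\le\nu\sinh2\tau_k ,
\]
a contradiction. So $(\tau_k)$ is nondecreasing. This gives $\eta_-\le\eta_+$ and $\alpha_N/\alpha_{N-1}\ge\beta_N/\beta_{N-1}$. The quotient $g_N/g_{N-1}$ is the mean of these two ratios with weights $\alpha_{N-1}<\beta_{N-1}$, so it is at most their arithmetic mean. Now apply \eqref{ends} with $k=N-1$.
\end{proof}

\begin{lemma}\label{lmF}
For all $N\ge1$, $\nu\in\mathbb R$ and $\omega\ne0$,
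\begin{equation}\label{main}
F_N^\nu\ge F_N^0+\Big(N\nu+\frac{\nu^2}2\Big)J .
\end{equation}
\end{lemma}

\begin{proof}
Fix $(u,y)\in\mathbb C^2$. Put $m_k=L(\phi_k)$ for all $k$, and $p=\sum_{k<N}m_k\phi_k$, so that $L(f)=\int fp$ on $E_N$. Define the boundary residuals $r_1=u-p(1)$ and $r_0=y-p(0)$, and write $[fr]=f(1)r_1-f(0)r_0$. The definition of $L$ and an integration by parts give
\begin{equation}\label{green}
\int f\,(sp-p')=[fr],\qquad f\in E_N .
\end{equation}
Note that $sp-p'\in E_N$. For $f=\phi_N$ the same computation has the extra term $(s-\nu)m_N$ on the left, and the integral vanishes. From this and from \eqref{green} with $f=\phi_{N-1}$,
\begin{equation}\label{XY}
X:=[\phi_Nr]=(s-\nu)m_N,\qquad Y:=[\phi_{N-1}r]=(s+\nu)m_{N-1}.
\end{equation}
Take real parts in \eqref{green} for $f=\bar p$ and for $f=\theta\bar p-a_N\bar m_{N-1}\phi_N$. This gives
\[
-[|p|^2]=2\re[\bar pr],\qquad \int|p|^2-|p(1)|^2=2\re\big(\bar p(1)r_1\big)-2a_N\re(\bar m_{N-1}X),
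\]
that is,
\begin{equation}\label{closed}
J=|r_1|^2-|r_0|^2,\qquad |u|^2-\sum_{k<N}|m_k|^2=|r_1|^2+2a_N\re(\bar m_{N-1}X).
\end{equation}

We now differentiate in $\nu$, keeping $s,u,y$ fixed. We have $\partial_\nu\phi_k+\theta\phi_k\in E_{k+1}$, and the matrix $(\int\phi_j\partial_\nu\phi_k)$ is skew-symmetric. Hence $\partial_\nu\phi_k=a_k\phi_{k-1}-a_{k+1}\phi_{k+1}$. The relation defining $L$ does not contain $\nu$, so $\partial_\nu m_k=L(\partial_\nu\phi_k)$. By telescoping,
\[
\partial_\nu\sum_{k<N}|m_k|^2=-2a_N\re(\bar m_{N-1}m_N).
\]
Since $2\nu(s-\nu)+\rho^2=-(s-\nu)^2$ and $X\bar Y=-(s-\nu)^2\bar m_{N-1}m_N$, it follows from \eqref{closed} that
\[
\partial_\nu F_N^\nu=2\nu|r_1|^2+2a_N\re(X\bar Y).
\]
Define $v,w$ by $r_1=v+w$ and $(-1)^{N-1}r_0=v-w$. By \eqref{ladder} and \eqref{closed},
\begin{equation}\label{vw}
\begin{gathered}
J=4\re(v\bar w),\qquad X=g_Nv-\frac{2\nu}{g_N}w,\qquad Y=g_{N-1}w-\frac{2\nu}{g_{N-1}}v,\\
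a_N\Big(g_Ng_{N-1}+\frac{4\nu^2}{g_Ng_{N-1}}\Big)=2N,\qquad
a_N\re(X\bar Y)=\frac N2J-2\nu\big(\eta_+|v|^2+\eta_-|w|^2\big).
\end{gathered}
\end{equation}
We arrive at the identity
\begin{equation}\label{flow}
\partial_\nu F_N^\nu=(N+\nu)J+2\nu\big((1-2\eta_+)|v|^2+(1-2\eta_-)|w|^2\big).
\end{equation}
By Lemma~\ref{lmeta}, the factor multiplying $2\nu$ is nonnegative. Integration from $0$ to $\nu$ gives \eqref{main}, for either sign of $\nu$.
\end{proof}

The next lemma treats the double WII of \cite[Lemma 3]{HT}.

\begin{lemma}\label{lmG}
For every $\nu>0$ there is a real number $\ell(\nu)$ such that $G_3^\nu\ge\frac12F_5^\nu+\ell(\nu)J$ for all $\omega$.
\end{lemma}

\begin{proof}
We use the notation of the previous proof with $N=4$, and write $a=a_4$. Identities \eqref{green}--\eqref{vw} hold also at $\omega=0$, because $\rho>0$.

The function $\theta\tilde\phi_k\in E_{k+2}$ is orthogonal to $E_k$, so $\theta\tilde\phi_k=c_k\phi_k+\tilde c_{k+1}\phi_{k+1}$ for some real coefficients. Expanding in $L^2(\theta\,d\theta)$ then gives $\phi_k=c_k\tilde\phi_k+\tilde c_k\tilde\phi_{k-1}$, and hence $c_k\tilde c_{k+1}=a_{k+1}$. Evaluation at $\theta=0$ gives $c_k\beta_k=\tilde c_{k+1}\beta_{k+1}$. Using \eqref{ladder}, we obtain
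\begin{equation}\label{cc}
c_3^2=\frac{a\beta_4}{\beta_3},\qquad \tilde c_3^{\,2}=\frac{a_3\beta_2\beta_3}{\beta_3^2}\le\frac3{2\nu}.
\end{equation}
Put $U=(s+\nu)L(\theta\tilde\phi_2)$ and $\mathcal I=\int(\frac12-\theta)|p|^2$. Parseval's identity reads $\int\theta|p|^2=\sum_{k<3}|L(\theta\tilde\phi_k)|^2+c_3^2|m_3|^2$. Therefore
\begin{equation}\label{GF}
G_3^\nu-\tfrac12F_5^\nu=\rho^2\mathcal I+c_3^2|Y|^2+|U|^2+\tfrac12|X|^2 .
\end{equation}

To compute $\mathcal I$, let $\mu=\int\theta\phi_3p$. The component of $(\theta^2-\theta)p$ orthogonal to $E_4$ is
\[
p_\perp=a\mu\phi_4+am_3\big((\theta-1)\phi_4-a\phi_3\big).
\]
The real part of \eqref{green} with $f=(\theta^2-\theta)\bar p-\bar p_\perp$ gives
\begin{equation}\label{Ip}
\mathcal I=\re[\bar p_\perp r]=a\re\big(\bar\mu X+\bar m_3(\beta_4r_0-aY)\big).
\end{equation}
Next, $p'+\nu p\in E_3$ has coefficient $3m_3/a_3$ on $\phi_2$, so $\int\theta\phi_3(p'+\nu p)=3m_3$. Thus \eqref{green} with $f=\theta\phi_3-a\phi_4$ gives
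\begin{equation}\label{mu}
(s+\nu)\mu=3m_3+\alpha_3r_1-aX .
\end{equation}
Since $X=\alpha_4r_1-\beta_4r_0$ and $Y=\alpha_3r_1+\beta_3r_0$, the quantity
\[
H:=\alpha_3\bar r_1X+\beta_4r_0\bar Y=\alpha_3\alpha_4|r_1|^2+\beta_3\beta_4|r_0|^2
\]
is real. Multiply \eqref{Ip} by $\rho^2=|s+\nu|^2$, and use \eqref{mu} and $(s+\nu)\bar m_3=2\nu\bar m_3-\bar Y$. The result is
\begin{equation}\label{rI}
\rho^2\mathcal I=\nu aH-\nu a^2(|X|^2+|Y|^2)-3a\re(X\bar Y)+6\nu a\re(\bar m_3X).
\end{equation}
The expansion of $\phi_3$ gives $(s+\nu)\mu=c_3^2Y+\tilde c_3U$. By \eqref{cc} and \eqref{ends}, $c_3^2Y+aX=(1-\vartheta_3)\alpha_3r_1$. So \eqref{mu} becomes $3m_3=\tilde c_3U-\vartheta_3\alpha_3r_1$. Insert this into \eqref{rI} and \eqref{GF}, complete the square in $U$, and drop $c_3^2|Y|^2$:
\[
G_3^\nu-\tfrac12F_5^\nu\ge\nu aH-\nu a^2(|X|^2+|Y|^2)-3a\re(X\bar Y)
-2\nu a\vartheta_3\alpha_3\re(\bar r_1X)+\big(\tfrac12-\nu^2a^2\tilde c_3^{\,2}\big)|X|^2 .
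\]
The right-hand side is a form in $(v,w)$ with real coefficients independent of $\omega$. It therefore equals $\nu(e_1|v|^2+e_2|w|^2)+\ell(\nu)J$ for some real $e_1,e_2,\ell(\nu)$. By \eqref{vw}, $a^2(|X|^2+|Y|^2)$ equals $8\eta_+$ at $(v,w)=(1,0)$ and $8\eta_-$ at $(0,1)$. Hence
\[
e_1=4-2\eta_++\frac{g_4^2}{2\nu}-2a\vartheta_3\alpha_3g_4-\nu\tilde c_3^{\,2}a^2g_4^2,\qquad
e_2\ge4-2\eta_--\nu\tilde c_3^{\,2}\frac{4\nu^2a^2}{g_4^2}.
\]

It remains to show that $e_1,e_2\ge0$. Let $S=\tau_3+\tau_4$ and $T=\tanh S$. Then $ag_3g_4=4(1+T)$ and $4\nu^2a/(g_3g_4)=4(1-T)$. By \eqref{cc} and Lemma~\ref{lmeta}, $e_2\ge4-8\eta_-\ge0$. Since $2\tau_3\le S\le2\tau_4$, we also have
\[
\frac{g_4^2}{2\nu}\ge e^S,\qquad 2a\alpha_3g_4=4(1+T)(1-e^{-2\tau_3})\le8(1-e^{-S}),\qquad a^2g_4^2=4\eta_+(1+T).
\]
Together with $\vartheta_3\le1-2\eta_+$, these give
\[
e_1\ge4-2\eta_++e^S-8(1-2\eta_+)(1-e^{-S})-6\eta_+(1+T).
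\]
This bound is affine in $\eta_+\in[0,\frac12]$. At $\eta_+=0$ it equals $e^S+8e^{-S}-4>0$. At $\eta_+=\frac12$ it equals
\[
e^S-3T=\frac{(e^S-2)^2(e^S+1)+e^S-1}{e^{2S}+1}>0.\qedhere
\]
\end{proof}

\section{Comparison of exponential estimates}

\subsection{Conditions of fixed order}

\begin{theorem}\label{th1}
Let $0<\sigma<\sigma_*$, $N\ge1$ and $\nu\ne0$. Assume that $\Phi_N^\nu(P,Q,R,0)<0$, and put
\[
\hat Q=Q+\Big(N\nu+\frac{\nu^2}2\Big)R .
\]
Then $(\hat P,\hat Q,R)$ solves $\mathbf T_N$ for some symmetric $\hat P$. In particular, every rate certified by the weighted approach of order $N$ with $Q>0$ and $Z=0$ is certified by $\mathbf T_N$ with $\hat Q>0$.
\end{theorem}

\begin{theorem}\label{th2}
Let $0<\sigma<\sigma_*$ and $N\le3$. Assume that $\Phi_N^\sigma(P,Q,R,Z)<0$. Then $\mathbf T_5$ has a solution $(\hat P,\hat Q,R+Z/2)$, in which $\hat Q$ may be indefinite. In particular, $\mathbf T_5$ certifies every rate that \cite[Theorem 1]{HT} certifies for system \eqref{sys}.
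\end{theorem}

The proofs require two more lemmas.

\begin{lemma}\label{lmpos}
Assume that $\Phi_N^0(P,Q,R,0)<0$. Then $\Psi_N>0$ if and only if $\sigma<\sigma_*$.
\end{lemma}

\begin{proof}
Here $\phi_k=l_k$. Given $\xi$, let $p$ be the vector polynomial of degree less than $N$ with $p(1)=u$ and $\int l_kp=m_k$ for $k<N-1$. Set $y=p(0)$. Then $d(f)=\int fp'$ on $E_N$, and hence
\[
\sum_{k<N}|d(l_k)|_R^2=\int|p'|_R^2,\qquad \sum_{k<N-1}|d(\theta\tilde\phi_k)|_R^2=\int\theta|p'|_R^2 .
\]
The equations $\dot m_k=d(l_k)$ now define a filter with input $u$ and output $y$. Along its solutions,
\[
\dot p=p'+\frac{l_{N-1}}{l_{N-1}(1)}\big(\dot u-p'(1)\big).
\]
Since $p'$ and $(\theta p')'$ are orthogonal to $l_{N-1}$, integration by parts gives
\begin{equation}\label{storage}
\frac d{dt}\sum_{k<N-1}|m_k|_Q^2=|u|_Q^2-|y|_Q^2,\qquad
\frac d{dt}\int\theta|p'|_R^2=|\dot u|_R^2-\int|p'|_R^2-|\dot u-p'(1)|_R^2 .
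\end{equation}
Couple the filter with $\dot u=\bar A_0u+\bar A_1y$ to obtain an ordinary differential equation $\dot\xi=\mathcal C\xi$. By \eqref{storage}, $\dot\Psi_N\le\Phi_N^0<0$ for $\xi\ne0$. By Lyapunov's theorem, $\Psi_N>0$ if and only if $\mathcal C$ is Hurwitz.

The filter has the solutions $e^{st}p$ with $p$ proportional to $\sum_js^{N-1-j}l_{N-1}^{(j)}$. Its transfer function is therefore the Pad\'e approximant $\pi(s)=q_{N-1}(-s)/q_{N-1}(s)$. This fraction is irreducible, and the filter has dimension $N-1$ in each component. So $\det(sI-\mathcal C)$ is a constant multiple of $q_{N-1}(s)^n\det(sI-\bar A_0-\pi(s)\bar A_1)$. Put
\[
\pi_c(s)=(1-c)e^{-s}+c\pi(s),\qquad 0\le c\le1 .
\]
It suffices to show that the number of zeros of $\det(sI-\bar A_0-\pi_c(s)\bar A_1)$ in $\re s\ge0$ is independent of $c$. As $\pi_c$ is analytic and bounded by $1$ there, we only have to exclude zeros $s=i\omega$.

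Let $u\ne0$ be a null vector at such a zero. If $\omega=0$, then $(\bar A_0+\bar A_1)u=0$, and the constant history $u$ gives $\Phi_N^0=0$, a contradiction. If $\omega\ne0$, consider $J[Q]+F_N^0[R]$ as a function of $y$ for this fixed $u$. It is nonnegative at $y=e^{-s}u$ by Remark~\ref{rm2}. It is nonnegative at $y=\pi(s)u$ by \eqref{storage} applied to $e^{st}p$, for which both left-hand sides vanish. By \eqref{L0} and $|q_k(i\omega)|^2\ge(2k+1)\omega^{2k}$, its quadratic part is at most $-|y|^2_{Q+N^2R}$. Moreover, $\Phi_N^0<0$ at $\xi=0$ gives $Q+N^2R>\bar A_1^TR\bar A_1\ge0$. The function is thus concave, and so it is nonnegative at $y=\pi_c(s)u$. This pair satisfies \eqref{plant}, which by \eqref{freq} contradicts $\Phi_N^0<0$.
\end{proof}

\begin{lemma}\label{lmtr}
Let $0<\sigma<\sigma_*$, $\nu\ne0$ and $\Phi_N^\nu(P,Q,R,Z)<0$. Assume that $M\ge1$, a symmetric $\hat Q$ and $\hat R>0$ satisfy
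\begin{equation}\label{dom}
J[\hat Q]+F_M^0[\hat R]\le J[Q]+F_N^\nu[R]+G_N^\nu[Z]\qquad\text{for all }\omega\ne0 .
\end{equation}
Then $(\hat P,\hat Q,\hat R)$ solves $\mathbf T_M$ for some symmetric $\hat P$.
\end{lemma}

\begin{proof}
We check the conditions of Lemma~\ref{kyp} for $\hat\Phi=\Phi_M^0(0,\hat Q,\hat R,0)$. For $\omega\ne0$ they follow from \eqref{freq} and \eqref{dom}, because both approaches have the same constraint \eqref{plant}.

Fix $y\ne0$ and let $\omega\to\infty$. In both approaches the solution of $\dot\xi=i\omega\xi$ tends to $\xi=0$. Hence $\hat\Phi\le\Phi_N^\nu<0$ at $\col\{0,y\}$.

Now let $\omega=0$. If $M=1$, then $F_1^0=\omega^2|u|^2-|u-y|^2$, and both \eqref{freq} and \eqref{dom} remain valid at $\omega=0$. If $M\ge2$, then $\dot\xi=0$ gives $\dot m_0=u-y=0$ and $(\bar A_0+\bar A_1)u=0$. As $\sigma<\sigma_*$, we get $u=y=0$. Then $\hat\Phi=-\sum_{k<M}|m(l_k')|^2_{\hat R}$, which is negative unless $\chi=0$.

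Lemma~\ref{kyp} now provides $\hat P$, and Lemma~\ref{lmpos} gives $\Psi_M>0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
For Theorem~\ref{th1}, Lemma~\ref{lmF} gives \eqref{dom} with $M=N$ and $\hat R=R$. For Theorem~\ref{th2}, note that $F_N^\sigma\ge F_5^\sigma$ and $G_N^\sigma\ge G_3^\sigma$. Lemmas~\ref{lmG} and~\ref{lmF} then give \eqref{dom} with
\[
M=5,\qquad \hat R=R+Z/2,\qquad \hat Q=Q+\ell(\sigma)Z+(5\sigma+\sigma^2/2)\hat R .
\]
In both cases Lemma~\ref{lmtr} applies. The last assertions of the theorems follow from Remarks~\ref{rm1} and~\ref{rm2}.
\end{proof}

\begin{remark}
Theorem~\ref{th1} holds for every $\nu$, so nothing is gained by splitting the rate between a transformation and a weight. It is consistent with \cite[Table I]{HT}, which compares a transformed condition of order $2$ with a weighted condition of order $3$ having $Z>0$. We do not claim that $\hat P$ can be chosen positive definite.
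\end{remark}

\subsection{Conditions of increasing order}

Assume $\sigma_*>0$. Let $\sigma_N^T$ be the supremum of the $\sigma>0$ for which $\mathbf T_N$ has a solution with $Q>0$. Let $\sigma_N^W$ be the supremum of the $\sigma\in(0,\sigma_*)$ for which $\Phi_N^\sigma<0$ has a solution with $Q>0$. An empty supremum is $0$. The definition of $\sigma_N^W$ allows the triple integral term and puts no constraint on $P$. It therefore bounds the rate certified by the weighted approach with $Q>0$ under any positivity condition.

For a simple root $\lambda$, let $\lambda(\varepsilon)$ be the nearby zero of $\det(sI-A_0-(1+\varepsilon)e^{-s}A_1)$ for small complex $\varepsilon$. We call $\kappa=\lambda'(0)$ the sensitivity of $\lambda$.

\begin{theorem}\label{th3}
Assume that the only roots of \eqref{sys} with real part $-\sigma_*$ are $\lambda=-\sigma_*+i\omega_*$ and $\bar\lambda$, where $\omega_*\ge0$.
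\begin{enumerate}
\item[(i)] If $\omega_*=0$, then, whatever the multiplicity of $\lambda$, there is $N_0$ such that $\mathbf T_N$ has a solution with $Q>0$ for all $N\ge N_0$ and all $\sigma\in(0,\sigma_*)$.
\item[(ii)] If $\lambda$ is simple and $\kappa\notin[0,\infty)$, then
\[
\lim_{N\to\infty}N^2(\sigma_*-\sigma_N^W)^{1/N}=\Big(\frac{e|\lambda|}4\Big)^2,\qquad
\lim_{N\to\infty}N^2(\sigma_*-\sigma_N^T)^{1/N}=\Big(\frac{e\omega_*}4\Big)^2 .
\]
Hence, with the damping ratio $\zeta=\sigma_*/|\lambda|$,
\[
\lim_{N\to\infty}\Big(\frac{\sigma_*-\sigma_N^T}{\sigma_*-\sigma_N^W}\Big)^{1/N}=1-\zeta^2 .
\]
\end{enumerate}
\end{theorem}

We first estimate the forms near $y=e^{-s}u$. Put $\Lambda_k=\Lambda_k(\rho)=\rho^k/(4^kk!)$. Below, $c$ and $C$ are positive constants independent of $N$, $\omega$, $\nu$ and $\sigma$, which may change from line to line.

\begin{lemma}\label{lmest}
Fix $\Omega>0$ and write $y=e^{-s}u+\delta$. For all large $N$, uniformly in $0<\rho\le\Omega$,
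\begin{align}
F_N^\nu&\le C\Lambda_{N-1}^2|u|^2+CN|u||\delta|-c\Lambda_{N-1}^{-2}|\delta|^2,\label{up}\\
\min\{F_N^\nu,G_N^\nu\}&\ge c\rho^2\Lambda_N^2|u|^2-CN^2|u||\delta|-C\Lambda_N^{-2}|\delta|^2.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Let $D_k$ and $\tilde D_k\le D_k$ be the distances from $e^{s\theta}$ to $E_k$ in $L^2(d\theta)$ and $L^2(\theta\,d\theta)$. Let $K_k$ be the norm of $L_0$ on $E_k\subset L^2(d\theta)$.

Interpolating $e^{(s+\nu)\theta}$ at $k$ Chebyshev nodes gives $D_k\le C\Lambda_k$ for all $k$. The polynomial $w_k=(\theta^{k+1}(1-\theta)^k)^{(k)}$ is orthogonal to polynomials of degree less than $k$. By Rodrigues' formula for Jacobi polynomials, $\int w_k^2/\theta=k!^2/(2k+2)$. For $f\in E_k$ and large $k$,
\[
\Big|\int e^{\nu\theta}w_k\,(e^{s\theta}-f)\Big|=\rho^k\Big|\int e^{(s+\nu)\theta}\theta^{k+1}(1-\theta)^k\Big|\ge\frac{c\rho^k}{4^k\sqrt k},
\]
because the last weight concentrates at $\theta=\frac12$. The Cauchy--Schwarz inequality gives $\tilde D_k\ge c\Lambda_k$ for large $k$.

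By \eqref{L0}, $\rho^2K_{k+1}^2$ lies between two constant multiples of $\sum_{j\le k}\rho^{-2j}|q_j(s-\nu)|^2$. The formula for $q_j$ shows that $c\le q_j(0)/(4^jj!)\le C$. It also shows that the coefficient of $s^i$ in $q_j(s)/q_j(0)$ lies in $[0,2^{-i}/i!]$ and tends to $2^{-i}/i!$. So $q_j(s)/q_j(0)\to e^{s/2}$ locally uniformly. Since $\Lambda_k/\Lambda_j\le(\Omega/4)^{k-j}/(k-j)!$, we obtain $\rho K_{k+1}\le C/\Lambda_k$ for all $k$, and $\rho K_{k+1}\ge c/\Lambda_k$ for large $k$.

As $L(f)=u\int fe^{s(\theta-1)}+\delta L_0(f)$, we can write
\[
F_N^\nu=\rho^2\big(D_N^2|u|^2-2\re(B\bar u\delta)-K_N^2|\delta|^2\big),\qquad
G_N^\nu=\rho^2\big(\tilde D_{N-1}^2|u|^2-2\re(\tilde B\bar u\delta)-\tilde K^2|\delta|^2\big),
\]
where $\rho^2|B|\le\rho^2\sum_{k<N}D_kK_{k+1}\le CN$. Multiplication by $\theta$ is a contraction from $L^2(\theta\,d\theta)$ to $L^2(d\theta)$, and $\theta\tilde\phi_k\in E_{k+2}$ is orthogonal to $E_k$. Hence $\tilde K\le K_N$ and $\rho^2|\tilde B|\le\rho^2\sum_{k<N-1}D_kK_{k+2}\le CN^2$. Both estimates follow, since $\Lambda_N\le\Lambda_{N-1}$ for large $N$.
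\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We treat $\nu=0$ and $\nu=\sigma$ together, for $\sigma\in(0,\sigma_*)$. Let $j$ be the multiplicity of $\lambda$, and put $\gamma=\sigma_*-\sigma$.

\emph{A sufficient condition for feasibility.} There are $\Omega_0>\omega_*$ and $C_0>0$, independent of $\sigma$, such that \eqref{plant} and $|\omega|\ge\Omega_0$ imply $|u|\le|y|/2$ and $\rho^2|u|^2\le C_0|y|^2$. Take $Q=2C_0I$, $R=I$ and $Z=0$. Then \eqref{freq} is at most $-C_0|y|^2/2$ for $|\omega|\ge\Omega_0$. In the limit, the same bound holds for $\Phi_N^\nu$ at $\xi=0$. The case $\nu=\omega=0$ with $N\ge2$ was settled in the proof of Lemma~\ref{lmtr}.

Let $|\omega|\le\Omega_0$ and $\rho>0$, and let $\Delta$ be the distance from $-\sigma+i\omega$ to $\{\lambda,\bar\lambda\}$. Equation \eqref{plant} reads $(sI-\bar A_0-e^{-s}\bar A_1)u=\bar A_1\delta$, so $|u|\le C\Delta^{-j}|\delta|$. Also $J[I]\le2|u||\delta|$. Summing \eqref{up} over the components, we get
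\[
\Lambda_{N-1}^2\Phi_N^\nu\le(C\Xi^2+CN\Xi-c)|\delta|^2,\qquad \Xi=\Lambda_{N-1}^2\Delta^{-j}.
\]
By Lemma~\ref{kyp}, $\Phi_N^\nu<0$ is therefore feasible for large $N$ whenever
\begin{equation}\label{suff}
N^2\Lambda_{N-1}(\rho)^2\le\Delta^j\qquad\text{for all }|\omega|\le\Omega_0 .
\end{equation}
For $\nu=0$, Lemma~\ref{lmpos} then gives a solution of $\mathbf T_N$.

\emph{Proof of (i).} Here $\nu=0$ and $\rho=|\omega|\le\Delta$. For large $N$ we have $N^2\Lambda_{N-1}(\rho)^2\le\rho^j$ on $[0,\Omega_0]$. So \eqref{suff} holds for every $\sigma\in(0,\sigma_*)$.

\emph{Proof of (ii).} Write $(\sigma_N,\rho_*)=(\sigma_N^T,\omega_*)$ when $\nu=0$, and $(\sigma_N,\rho_*)=(\sigma_N^W,|\lambda|)$ when $\nu=\sigma$. The case $\rho_*=0$ follows from (i). For $\rho_*>0$ we show that, for large $N$,
\begin{equation}\label{two}
N^{-3}\Lambda_N(\rho_*)^2\le\sigma_*-\sigma_N\le N^3\Lambda_{N-1}(\rho_*)^2 .
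\end{equation}
The limits then follow from Stirling's formula.

For the upper bound, take $\gamma=N^3\Lambda_{N-1}(\rho_*)^2$. If $\big||\omega|-\omega_*\big|\ge1/N$, then $\Delta\ge1/N$. Otherwise $\rho\le\rho_*+1/N$, so $\Lambda_{N-1}(\rho)\le C\Lambda_{N-1}(\rho_*)$, while $\Delta\ge\gamma$. In both cases \eqref{suff} holds for large $N$.

For the lower bound, use $\kappa\notin[0,\infty)$ to choose $\varepsilon_0\in\mathbb C$ with $\re\varepsilon_0<0<\re(\kappa\varepsilon_0)$. For each small $\gamma>0$ there is a positive multiple $\varepsilon=O(\gamma)$ of $\varepsilon_0$ such that
\[
|1+\varepsilon|\le1,\qquad \lambda(\varepsilon)=-\sigma+i\omega,\qquad \omega=\omega_*+O(\gamma).
\]
Then \eqref{plant} has a solution with $u\ne0$ and $y=(1+\varepsilon)e^{-s}u$, at which $J[Q]\ge0$. Suppose $\gamma\le N^{-3}\Lambda_N(\rho_*)^2$. Since $\rho=\rho_*+O(\gamma)$, we have $\Lambda_N(\rho)\ge c\Lambda_N(\rho_*)$. So for large $N$, \eqref{low} shows that $F_N^\nu$ and $G_N^\nu$ are positive at $(1,(1+\varepsilon)e^{-s})$. By \eqref{freq}, $\Phi_N^\nu<0$ has no solution with $Q>0$ for any such $\gamma$. This proves \eqref{two}.
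\end{proof}

\section{Examples}

\begin{example}\rm
Consider $\dot x(t)=-e^{-1}x(t-1)$, whose rightmost root is the double root $-1$. Let $0<\sigma<1$ and $b=e^{\sigma-1}\in(\sigma,1)$. With $P=b-\sigma>0$ and $R=1$,
\[
\Phi_1^0=-P^2u^2-(1-b^2)(u-y)^2+Q(u^2-y^2),
\]
which is negative definite for small $Q>0$. Thus the Jensen inequality after the transformation certifies every rate below $\sigma_*=1$.

No order of the weighted approach does so. The pair $(u,y)=(1,\sigma/b)$ satisfies \eqref{plant} with $\omega=0$, and $J>0$ there. As $\sigma\to1$ it tends to $(1,1)$. At this point $F_N^1$ and $G_N^1$ are positive, because the constant function $1$ is not in $E_N$ for $\nu=1$. By \eqref{freq}, $\sigma_N^W<1$ for every $N$.

For \cite[Theorem 1]{HT} the loss can be seen directly. Take $\sigma=0.85$, that is $\alpha=1.7$, and evaluate the matrix of that theorem at the vector
\[
\chi_1=1,\qquad\chi_2=e\sigma,\qquad\chi_3=(\chi_2-1)/\sigma,\qquad\chi_4=(\chi_3-1)/\sigma .
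\]
The terms in $P$ cancel. To three decimals the value is $0.025\,Q+0.049\,R+0.040\,Z$, which is positive. For fixed positive definite variables that matrix is nondecreasing in $\alpha$, because the optimal bounds decrease with the weight. The theorem therefore certifies no rate $\sigma\ge0.85$.
\end{example}

\begin{example}\rm
Consider $\dot x(t)=-kx(t-1)$ with $e^{-1}<k<\pi/2$. The rightmost roots are a simple nonreal pair, and $\kappa=\lambda/(1+\lambda)$ is not real, so Theorem~\ref{th3}(ii) applies. For $k=1/2$ we have $\lambda\approx-0.794+0.770i$ and $1-\zeta^2\approx0.485$. Asymptotically, each further order thus halves, on average, the error of the transformation relative to that of the weighted approach. The factor $1-\zeta^2$ tends to $0$ as $k\to e^{-1}$ and to $1$ as $k\to\pi/2$.
\end{example}

\section{Conclusion}

For systems with one constant discrete delay and LKFs with single and double integral terms, the exponential transformation with the positivity test in \eqref{TN} has been shown to certify every rate that WIIs of the same order certify. The triple-integral criterion of \cite{HT} is covered at order five if $Q$ may be indefinite. Under the assumptions of Theorem~\ref{th3}, the transformation is either exact at a finite order or better by a factor geometric in the order. We have not determined whether five is the least possible order in Theorem~\ref{th2}. Distributed and time-varying delays, for which WIIs were also designed, lie outside these results.

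\begin{thebibliography}{99}

\bibitem{Xu} S. Xu, J. Lam and M. Zhong, ``New exponential estimates for time-delay systems,'' \emph{IEEE Trans. Autom. Control}, vol.~51, pp.~1501--1505, 2006.

\bibitem{SG13} A. Seuret and F. Gouaisbaut, ``Wirtinger-based integral inequality: Application to time-delay systems,'' \emph{Automatica}, vol.~49, pp.~2860--2866, 2013.

\bibitem{SG15} A. Seuret and F. Gouaisbaut, ``Hierarchy of LMI conditions for the stability analysis of time-delay systems,'' \emph{Syst. Control Lett.}, vol.~81, pp.~1--7, 2015.

\bibitem{BSG} M. Bajodek, A. Seuret and F. Gouaisbaut, ``On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation,'' arXiv:2207.08423.

\bibitem{MK} S. Mondi\'e and V.L. Kharitonov, ``Exponential estimates for retarded time-delay systems: An LMI approach,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~268--273, 2005.

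\bibitem{Bar} M. Barreau, A. Seuret and F. Gouaisbaut, ``Wirtinger-based exponential stability for time-delay systems,'' arXiv:1708.02119.

\bibitem{HT} L.V. Hien and H. Trinh, ``Exponential stability of time-delay systems via new weighted integral inequalities,'' \emph{Appl. Math. Comput.}, vol.~275, pp.~335--344, 2016. Numbering follows arXiv:1504.06709.

\bibitem{FN} Q. Feng and S.K. Nguang, ``General integral inequalities including weight functions,'' arXiv:1806.01514.

\bibitem{GT} \'E. Gyurkovics and T. Tak\'acs, ``A note on relationship between some bounding inequalities in stability analysis of time-delay systems,'' arXiv:1703.05936.

\bibitem{ZKT} J. Zhang, C.R. Knospe and P. Tsiotras, ``Stability of time-delay systems: Equivalence between Lyapunov and scaled small-gain conditions,'' \emph{IEEE Trans. Autom. Control}, vol.~46, pp.~482--486, 2001.

\bibitem{BGS} M. Bajodek, F. Gouaisbaut and A. Seuret, ``Frequency delay-dependent stability criterion for time-delay systems thanks to Fourier--Legendre remainders,'' \emph{Int. J. Robust Nonlinear Control}, vol.~31, 2021.

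\bibitem{BCE} E. Basor, Y. Chen and T. Ehrhardt, ``Painlev\'e V and time dependent Jacobi polynomials,'' arXiv:0905.2620.

\bibitem{Ran} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, pp.~7--10, 1996.

\bibitem{BV} V. Balakrishnan and L. Vandenberghe, ``Semidefinite programming duality and linear time-invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, pp.~30--41, 2003.

\bibitem{HW} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed. Springer, 1996.

\bibitem{DLMF} F.W.J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
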